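# Multiway Joins, Subtraction, and Positive Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

If ordinary database relations are the projections of a common relation, then their join is such a relation, whatever the schema. Atserias and Kolaitis (2020) defined a join of two relations annotated in a positive semiring $K$ that has this property up to normalization, and they found that iterating it can fail for three bags. We ask when some other multiway join succeeds. Here a join is given by finitely many polynomial formulas over $K$, which may depend on the supports of the inputs. We show that a schema has a join over $K$ if and only if it is acyclic or $K$ has a non-zero element $e$ with $e+e=e$. We also determine, for every $K$, the individual supports that have a join. In particular, bags and probability distributions have no join on any cyclic schema. They acquire one on every schema once subtraction and tests for zero are allowed. This operation, which comes from Wachspress coordinates, is symmetric, has the largest possible support, and extends the Atserias–Kolaitis join of consistent relations. Finally, we determine the cost of joining bags by a list of integer formulas whose first non-zero value is returned. For every fixed cyclic schema and supports with $N$ tuples, $\Theta(N)$ formulas and degree $2^{\Theta(N)}$ are necessary and sufficient in the worst case.

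## 1 Introduction

Many objects are known only through partial views. A database stores projections of a large table, a statistical agency publishes margins of a census, and an experiment measures a few observables at a time. One may ask whether such views come from a common whole. If they do, one may further ask for a rule that produces such a whole from the views.

For ordinary relations, the rule is the join. A collection of relations is *globally consistent* if some relation, called a *witness*, projects onto each of them. In that case the join is a witness, and it is the largest one [HLY80]. This holds for every schema. Acyclicity enters only when one wants to infer global consistency from pairwise consistency, as in the theorems of Beeri, Fagin, Maier, and Yannakakis [BFMY83] for relations and of Vorob'ev [Vor62] for probability distributions.

Atserias and Kolaitis [AK20] unified these two theorems by working with $K$-relations, whose tuples carry values in a positive semiring $K$, and by taking consistency up to normalization. Their main tool is a join of two $K$-relations, built from addition and multiplication, which witnesses the consistency of every consistent pair. Iterating it produces witnesses on acyclic schemas. On the triangle, however, they exhibit three globally consistent bags for which neither bracketing of the join is a witness [AK20, Example 5]. Their later work on bags and monoids [AK21, AK23, AK25] gives further ways of witnessing the consistency of two relations and studies how these compose along acyclic schemas. In statistics, the maximum entropy witness of a graphical model is known to be a rational function of the margins only in the decomposable case [GMS06]. These negative results concern particular candidates for a join. They do not say whether a join of three or more $K$-relations exists at all.

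We answer this question for every schema and every positive semiring, with consistency taken up to normalization throughout. The binary join is a vector of polynomials in the input values, and these polynomials depend on the supports of the inputs. We give a multiway join the same freedom, and we also let it choose among finitely many such vectors. Our main result (Theorem 3) is that a schema has a join over $K$ if and only if it is acyclic or $K$ contains a non-zero $e$ with $e+e=e$. Thus the existence of a join depends on the semiring, although the local-to-global consistency property does not. The Boolean, tropical, and Viterbi semirings have joins on all schemas. Bags, probability distributions, and provenance polynomials [GKT07] have them only on acyclic ones.

The main result follows from a classification of the individual supports (Theorem 2). If $K$ has no such element $e$, then given supports admit a join exactly when, over the reals, allowing negative weights in a witness yields no new non-negative marginals. In that case a single formula works over all positive semirings at once.

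We then identify what bags are missing. With subtraction and tests for zero, there is a join on every schema (Theorem 4). It ignores the order of its arguments, and its support contains that of every witness. On consistent inputs it agrees with the Atserias–Kolaitis join, both for two relations and along acyclic schemas (Theorem 1). Both additions to the semiring operations are needed. Moreover, when a join of bags is presented as a list of integer formulas tried in order, every fixed cyclic schema requires $\Theta(N)$ formulas and degree $2^{\Theta(N)}$ on worst-case supports with $N$ tuples. An acyclic schema requires one formula of degree at most $N$ (Theorem 5).

Several of our tools come from elsewhere. The formula behind the new join is that of the Wachspress coordinates of a polytope [Wac75, War96, KR20], applied to a face of the polytope of marginals. These coordinates have been viewed as statistical models in [KSS20]. We describe them as the law of the minimizer of a random function, in the spirit of perturb-and-MAP models [PY11], and this description yields the agreement with the binary join. The normalizing integral was studied for marginal polytopes by Letac and Massam [LM12], as a limit of the priors of Diaconis and Ylvisaker [DY79]. The principle that facets force up the degree of rational barycentric coordinates is due to Warren [War03]; see also [WB26]. To pass from an arbitrary semiring to the reals, we use a finite form of Tarski's theorem on measures on monoids [Wag85]. We prove the versions of these tools that we need.

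## 2 Valued Relations and Join Programs

### 2.1 Valued Relations and Their Consistency

**$K$-Relations.** A commutative semiring $K$ with $0\ne1$ is *positive* if sums and products of non-zero elements are non-zero. An *idempotent* is an element $e$ with $e+e=e$. All attributes have infinite domains.

A *$K$-relation* $R$ over a finite set $X$ of attributes maps the $X$-tuples to $K$ and has finite *support* $R'=\{t:R(t)\neq0\}$. Bags are the $\mathbb N$-relations. For $Y\subseteq X$, the *marginal* $R[Y]$ is given by $R[Y](u)=\sum_{t[Y]=u}R(t)$. By positivity, its support is the projection of $R'$. We write $R\equiv S$ if $aR=bS$ for some non-zero $a,b\in K$. We write $\operatorname{tot}(w)$ for the sum of the entries of a vector or $K$-relation $w$.

A *schema* $H$ is a list $X_1,\dots,X_m$ of non-empty finite sets of attributes, called *hyperedges*. A collection $R_1(X_1),\dots,R_m(X_m)$ is *globally consistent* if some $K$-relation $T$ over $\bigcup_iX_i$, called a *witness*, satisfies $T[X_i]\equiv R_i$ for all $i$. The schema is *acyclic* if it has a *running intersection order*. This is an order in which, for every $i\geq 2$, the set $X_i\cap(X_1\cup\dots\cup X_{i-1})$ is contained in some $X_j$ with $j<i$.

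**The Join of Two $K$-Relations.** For $R(X)$ and $S(Y)$ with $Z=X\cap Y$, the join of [AK20] is
$$(R\bowtie S)(t)=R(t[X])\,S(t[Y])\prod_{u\in S[Z]',\ u\neq t[Z]}S[Z](u).\tag{1}$$
We use the following facts from [AK20, Lemmas 3, 4, and 12–14], together with the characterizations of acyclicity in [BFMY83].

- **(F1)** The join respects $\equiv$, and its support is the ordinary join of the supports. If $R$ and $S$ are probability distributions with a common marginal $U$ on $Z$, then by (1) it is equivalent to the distribution $R(t[X])S(t[Y])/U(t[Z])$, where $0/0=0$.
- **(F2)** In a running intersection order, $(\cdots(R_1\bowtie R_2)\cdots)\bowtie R_m$ is a witness for every globally consistent collection.
- **(F3)** If $H$ is cyclic, then there is a set $W$ of attributes such that the maximal sets among the $X_i\cap W$ are either all $(|W|-1)$-element subsets of $W$, with $|W|\ge3$, or the edges of a cycle through $W$, with $|W|\ge4$.

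**Fractions.** A *semifield* is a semiring whose non-zero elements have multiplicative inverses. Let $F$ consist of the fractions $a/b$ with $a,b\in K$ and $b\neq0$, where $a/b=c/d$ if $ead=ebc$ for some $e\neq0$. Then $F$ is a positive semifield. The homomorphism $a\mapsto a/1$ need not be injective, but it sends only $0$ to $0$. Since supports are finite, two $K$-relations are equivalent exactly when their images in $F$ differ by a non-zero factor. Also, $K$ has a non-zero idempotent if and only if $1+1=1$ in $F$, which holds if and only if $F$ has a non-zero idempotent.

**Frames.** A *frame* over $H$ is a globally consistent collection $\mathcal S=(S_1,\dots,S_m)$ of non-empty finite ordinary relations. Put
$$I=\{(i,r):r\in S_i\},\qquad N=|I|,\qquad J=S_1\bowtie\dots\bowtie S_m.$$
We call $N$ the *size* of the frame. Let $A$ be the $I\times J$ matrix whose entry in row $(i,r)$ and column $t$ is $1$ if $t[X_i]=r$, and $0$ otherwise. No row of $A$ is zero, and $Aw$ lists the marginals of $w$.

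An *instance* of $\mathcal S$ is a collection of $K$-relations with $R_i'=S_i$ for all $i$. We identify it with the vector $x\in K^I$ given by $x_{i,r}=R_i(r)$. Every globally consistent collection of non-empty $K$-relations is an instance of a frame, and its witnesses are vectors in $K^J$. To give all relations the same total, put
$$\bar x_{i,r}=x_{i,r}\prod_{j\neq i}\operatorname{tot}(R_j).$$
If $x=Aw$, then $\bar x=\operatorname{tot}(w)^{m-1}x$.

**Lemma 1.** *Let $x$ be a globally consistent instance. Then $\bar x=Aw$ for some $w\in F^J$. Moreover, if $w\in F^J$ is any vector such that $Aw$ is a non-zero multiple of $\bar x$, then $T\in K^J$ is a witness if and only if $T\neq0$ and, in $F$,*
$$\operatorname{tot}(w)\,AT=\operatorname{tot}(T)\,Aw.\tag{2}$$

*Proof.* The vector $T$ is a witness exactly when $T[X_i]=\mu_iR_i$ for some non-zero $\mu_i\in F$. Taking totals gives $\mu_i=\operatorname{tot}(T)/\operatorname{tot}(R_i)$. Hence $T$ is a witness exactly when $AT$ is a non-zero multiple of $\bar x$, which proves the first claim. For the second, summing the equation $AT=\mu Aw$ over the rows $(1,r)$ forces $\mu=\operatorname{tot}(T)/\operatorname{tot}(w)$. This is non-zero exactly when $T\neq0$. ∎

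### 2.2 Join Programs

A *formula* for $\mathcal S$ over $K$ is a vector $P=(P_t)_{t\in J}$ of polynomials in the variables $x_{i,r}$ with coefficients in $K$. A *program* is a finite list $P^1,\dots,P^q$ of formulas. Its *output* on $x$ is the first non-zero vector $P^j(x)$, and its *degree* is the largest degree of its polynomials. It is a *join program* if, on every globally consistent instance of $\mathcal S$, the output exists and is a witness. We say that $H$ *has a join over $K$* if every frame over $H$ has a join program.

By (1), (F1), and (F2), every frame over an acyclic schema has a join program that consists of one formula, with coefficients in $\mathbb N$ and degree at most $N$.

Allowing division would add nothing, since clearing denominators preserves $\equiv$. The rule for selecting a formula is also immaterial to the existence of a join over $K$, because Theorem 2 below covers every such rule.

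### 2.3 Additive Functions and Faces

Fix a frame and a non-empty set $D\subseteq J$. We identify $\mathbb R^D$ with the vectors in $\mathbb R^J$ that are supported in $D$. A function $\theta:D\to\mathbb R$ is *additive* if it has the form $\theta(t)=\sum_i\theta_i(t[X_i])$. Equivalently, it is a linear combination of the rows of $A$ restricted to $D$. The additive functions form a space $E(D)$ of dimension $d(D)\le N$. The non-negative ones form a pointed rational polyhedral cone $E_+(D)$, which has the constant function $\mathbf 1$ in its interior.

Let $G(D)$ contain one generator of each extreme ray of $E_+(D)$. We choose the generator to be an integer combination of restricted rows, and to be a single restricted row whenever possible. Thus each $y\in G(D)$ has values in $\mathbb N$ and comes with an integer linear form $\ell_y$ such that
$$\ell_y(Aw)=y\cdot w\qquad\text{for all } w\in\mathbb R^D.$$
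When $y$ is a row, we take $\ell_y$ to be the corresponding variable. Write $G=G(J)$. By duality, the inequalities $\ell_y\ge0$ for $y\in G$ define the facets of the cone $\mathcal C=\{Aw:w\ge0\}$ within its span.

A *face* is a non-empty subset of $J$ that is the zero set of a member of $E_+(J)$. The columns indexed by a face generate a face of $\mathcal C$ in the geometric sense. A face is *full* if it projects onto every $S_i$. In particular, $J$ is a full face. We use the following standard facts about polyhedral cones [Zie95].

- **(P1)** A non-zero $y\in E_+(D)$ spans an extreme ray if and only if every additive function supported within the support of $y$ is a multiple of $y$.
- **(P2)** Non-empty intersections of faces are faces. A face $D$ is the common zero set of the members of $G$ that vanish on it. The zero set of a member of $E_+(D)$ is then a face or is empty, and $|G(D)|\le|G|$. If $D'\subsetneq D$ are faces, then $d(D')<d(D)$.
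- **(P3)** Let $w\ge0$ be non-zero, and let $D$ be the smallest face containing its support. Every $w'\geq0$ with $Aw'=Aw$ is supported in $D$, and some such $w'$ has support exactly $D$.

Let $\beta(\mathcal S)$ be the number of members of $G$ that are not rows of $A$. They play the role of Bell inequalities: they are the conditions for consistency that do not merely say that an input value is non-negative. We call $\mathcal S$ *flat* if $\beta(\mathcal S)=0$.

**Lemma 2.** *A frame is flat if and only if, for every $w\in\mathbb R^J$ with $Aw\ge0$, there is $w'\ge0$ with $Aw'=Aw$. If it is not flat, then there are $y\in G$ and $w\in\mathbb R^J$ such that all entries of $Aw$ are positive and $y\cdot w<0$.*

*Proof.* If the frame is flat, then $Aw\ge0$ implies all facet inequalities, so $Aw\in\mathcal C$. Otherwise, take $y\in G$ that is not a row. The rows belong to $E_+(J)$, and none of them lies on the extreme ray of $y$. Hence $y$ is not a non-negative combination of rows. Farkas' Lemma gives $w$ with $Aw\ge0$ and $y\cdot w<0$. Adding a small positive constant to all entries of $w$ makes $Aw$ positive and keeps $y\cdot w<0$. Since $\ell_y(Aw)<0$, we have $Aw\notin\mathcal C$. ∎

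## 3 The Join of Three or More Probability Distributions

We begin over the non-negative reals. The formula obtained here will be used for general semirings in Sections 4 and 5.

### 3.1 Definition of the Join

**Derivation of the Operation.** There is a familiar way to sample from one distribution $R$. Give each tuple $t\in R'$ an independent exponential cost $\theta(t)$ of rate $R(t)$, and return the cheapest tuple. The cost function has density proportional to $e^{-\theta\cdot R}$ on the non-negative functions. Suppose now that only some marginals of $R$ are known. The exponent $\theta\cdot R$ can still be computed when $\theta$ is additive. This suggests running the same experiment with additive cost functions only.

**Definition of the Operation.** Let $R_1,\dots,R_m$ be globally consistent probability distributions, and work in the frame of their supports. By Lemma 1 and (P3), there is a distribution $w$ with these marginals whose support $D$ contains the support of every witness. The set $D$ is a full face, which we call the *face of the instance*. For $\theta\in E(D)$, put
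$$\langle\theta\rangle=\theta\cdot w=\sum_i\sum_{r\in S_i}\theta_i(r)R_i(r).$$
This does not depend on the choice of $w$.

Draw $\theta$ from $E_+(D)$ with density proportional to $e^{-\langle\theta\rangle}$ with respect to Lebesgue measure on $E(D)$. The density is integrable because $w$ is positive on $D$. Any two tuples are separated by an additive function, so $\theta$ almost surely has a unique minimizer $t_\theta\in D$. Define
$$\operatorname{Join}(R_1,\dots,R_m)(t)=\Pr[\,t_\theta=t\,].$$
For non-empty bags or $\mathbb R^{\ge0}$-relations, we first normalize each $R_i$.

### 3.2 Properties of the Join

The first proof adapts the computation of the mean of a conjugate prior in [DY79].

**Lemma 3.** *The distribution $\operatorname{Join}(R_1,\dots,R_m)$ has marginals $R_1,\dots,R_m$.*

*Proof.* Let $L$ be a linear complement of the constants in $E(D)$. The map
$$(\theta,h)\mapsto\theta+(h-\min\theta)\mathbf 1$$
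is a bijection from $L\times\mathbb R$ to $E(D)$. It preserves Lebesgue measure, by Fubini's Theorem, and it takes the set $h\ge0$ to $E_+(D)$. Integrating out $h$, we may therefore draw $\theta$ from $L$ with density proportional to $e^{\min\theta-\langle\theta\rangle}$ without changing the law of $t_\theta$.

Fix $\eta\in L$. By translation invariance, the integral
$$\int_L e^{\min(\theta+s\eta)-\langle\theta+s\eta\rangle}\,d\theta$$
does not depend on $s$. The exponent is Lipschitz in $s$, uniformly in $\theta$. For almost every $\theta$, its derivative at $s=0$ is $\eta(t_\theta)-\langle\eta\rangle$. Dominated convergence gives $\mathbb E[\eta(t_\theta)]=\langle\eta\rangle$. This also holds for constant $\eta$, and hence for all $\eta\in E(D)$. Now take $\eta$ to be the indicator of $t[X_i]=r$. ∎

Next we compute the probabilities. Expression (3) is the numerator of Warren's formula for Wachspress coordinates [War96], written for cones.

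**Lemma 4.** *For every full face $D$ there is a formula $\Omega^D$ with the following properties.*

1. *If $t\notin D$, then $\Omega^D_t=0$. For $t\in D$, the entries $\Omega^D_t$ are non-empty sums of products of forms $\ell_y$ with $y\in G(D)$. All products have the same number of factors, which is at most $|G|$.*
2. *If $x$ is an instance of probability distributions with face $D$, then $\Omega^D(x)\equiv\operatorname{Join}(x)$.*
3. *For indeterminates $w=(w_t)_{t\in D}$, the vector $T=\Omega^D(Aw)$ has entries in $\mathbb N[w]$ and satisfies (2) in $\mathbb N[w]$.*

*Proof.* For $t\in D$, let $E_t=\{\theta\in E_+(D):\theta(t)=0\}$. The members of $E_+(D)$ that are minimized at $t$ form the cone $E_t+\mathbb R^{\ge0}\mathbf 1$. This cone has non-empty interior, because the additive function $s\mapsto1+|\{i:s[X_i]\neq t[X_i]\}|$ is positive and has $t$ as its only minimizer. Hence $E_t$ is a facet of $E_+(D)$.

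Triangulate $E_t$ using only its extreme rays. Let $\mathcal T_t$ be the set of maximal cones of the triangulation, each viewed as a subset of $G(D)$ with $d(D)-1$ elements. Normalize Lebesgue measure by the lattice $E(D)\cap\mathbb Z^D$. For $\sigma\in\mathcal T_t$, the absolute determinant $n_\sigma$ of $\sigma\cup\{\mathbf 1\}$ is then a positive integer. Since $\langle\mathbf 1\rangle=1$, the integral of $e^{-\langle\theta\rangle}$ over the cone generated by $\sigma\cup\{\mathbf 1\}$ is $n_\sigma/\prod_{y\in\sigma}\langle y\rangle$. Here $\langle y\rangle=\ell_y(x)>0$. Summing over $\sigma$ and clearing denominators, we find that $\operatorname{Join}(x)(t)$ is proportional to
$$\Omega^D_t(x)=\sum_{\sigma\in\mathcal T_t}n_\sigma\prod_{y\in G(D)\setminus\sigma}\ell_y(x).\tag{3}$$
This proves Parts 1 and 2.

For Part 3, note that $\ell_y(Aw)=y\cdot w$ lies in $\mathbb N[w]$. By Part 2, Lemma 3, and homogeneity, equation (2) holds for every real $w$ that is positive on $D$. It is therefore a polynomial identity. ∎

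### 3.3 Justification of the Join

We now show that the operation decomposes whenever the schema splits along part of a hyperedge.

**Lemma 5.** *Split a globally consistent collection of distributions into two non-empty subcollections $\mathcal R_1$ and $\mathcal R_2$, with sets of attributes $V_1$ and $V_2$. If $Z=V_1\cap V_2$ is contained in a hyperedge of each subcollection, then*
$$\operatorname{Join}(\mathcal R_1,\mathcal R_2)\equiv\operatorname{Join}(\mathcal R_1)\bowtie\operatorname{Join}(\mathcal R_2).$$

*Proof.* Let $D,D_1,D_2$ be the faces of the whole collection and of its two parts. All distributions that witness either part have the same marginal $U$ on $Z$. A witness for the whole marginalizes to witnesses for the parts, and witnesses for the parts join to a witness for the whole. Hence $D=D_1\bowtie D_2$. So the fiber of $D$ over each $z\in U'$ is the product of the fibers of $D_1$ and $D_2$ over $z$.

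Let $E_j$ be the space of additive functions of the $j$-th part on $D_j$, viewed as functions on $D$. Let $E_0$ be the space of functions of $t[Z]$. Then $E(D)=E_1+E_2$. The hypothesis on $Z$ gives $E_0\subseteq E_1\cap E_2$, and equality holds because the fibers are products. Choosing $L_j$ with $E_j=E_0\oplus L_j$, we get $E(D)=E_0\oplus L_1\oplus L_2$.

For $\theta_j\in L_j$, obtain $\hat\theta_j$ by subtracting, on each fiber, the minimum of $\theta_j$ on that fiber. The function subtracted lies in $E_0$. Thus
$$(h,\theta_1,\theta_2)\mapsto\theta=h+\hat\theta_1+\hat\theta_2$$
is a measure-preserving bijection from $E_0\times L_1\times L_2$ to $E(D)$. The minimum of $\theta$ on the fiber over $z$ is $h(z)$, so $\theta\ge0$ exactly when $h\ge0$. The density factors as
$$\prod_{z\in U'}e^{-U(z)h(z)}\cdot e^{-\langle\hat\theta_1\rangle}\cdot e^{-\langle\hat\theta_2\rangle}.$$
Therefore $\theta_1$, $\theta_2$, and the values $h(z)$ are independent, and $h(z)$ is exponential of rate $U(z)$. In particular, $h$ is minimized at $z$ with probability $U(z)$.

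Let $\pi_j(s)$ be the probability that $s\in D_j$ minimizes $\theta_j$ on its fiber. For $t\in D$, we obtain
$$\operatorname{Join}(\mathcal R_1,\mathcal R_2)(t)=U(t[Z])\,\pi_1(t[V_1])\,\pi_2(t[V_2]).$$
The same computation in $E_0\oplus L_j$ gives $\operatorname{Join}(\mathcal R_j)(s)=U(s[Z])\,\pi_j(s)$. The lemma follows from (F1). ∎

**Theorem 1.** *Let $R_1,\dots,R_m$ be globally consistent non-empty $\mathbb R^{\ge0}$-relations over any schema, and let $T=\operatorname{Join}(R_1,\dots,R_m)$.*

1. *$T$ is a witness, and its support contains the support of every witness.*
2. *$T$ does not depend on the order of the arguments, and the operation commutes with renaming attributes and values.*
3. *If the $R_i$ are bags, then $T$ is equivalent to a bag.*
4. *If the $X_i$ are in a running intersection order, and in particular if $m=2$, then $T\equiv(\cdots(R_1\bowtie R_2)\cdots)\bowtie R_m$.*

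*Proof.* Parts 1 and 3 follow from Lemmas 3 and 4. Part 2 is immediate from the definition. Part 4 follows by induction on $m$ from Lemma 5 and (F1), since $\operatorname{Join}(R)\equiv R$ by Lemma 3. ∎

*Example 1.* On the triangle with binary values, let each of the three bags give multiplicity $3$ to $00$ and multiplicity $2$ to each of $01,10,11$. One witness $w$ gives $2$ to $000$ and $1$ to every other triple.

A function is additive when its sums over the even triples and over the odd triples agree. So $G$ consists of the sixteen indicators of pairs made of an even and an odd triple. The value $y\cdot w$ is $3$ if the pair contains $000$, and $2$ otherwise. Each $E_t$ is a cone over the product of a triangle and a tetrahedron, and its staircase triangulation has ten cones, all with $n_\sigma=1$. Formula (3) gives the following bag, up to equivalence.

| triples | multiplicity of each |
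|---|---|
| $000$ | $405$ |
| $011,\ 101,\ 110$ | $194$ |
| $001,\ 010,\ 100,\ 111$ | $228$ |

Its marginals are $211$ times the given bags. By comparison, the maximum entropy witness adds $z$ to $w$ on the even triples and subtracts $z$ on the odd ones, where $(2+z)(1+z)^3=(1-z)^4$. This reduces to $9z^3+3z^2+11z+1=0$, which has no rational root. So that witness is not equivalent to any bag.

## 4 Joins over Arbitrary Positive Semirings

The forms $\ell_y$ in (3) may have negative coefficients, so (3) need not be a formula over a semiring. We now determine when subtraction can be avoided.

### 4.1 Semirings with an Idempotent

The construction in this case is the greatest-solution argument of max-plus linear algebra [Cun79], carried out in the semifield of fractions.

**Lemma 6.** *Every frame has a formula with coefficients in $\mathbb N$ that is a join program over every positive semiring with a non-zero idempotent.*

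*Proof.* For $t\in J$, put
$$u_t=\prod_i\bar x_{i,t[X_i]},\qquad v_t=\sum_i\prod_{j\ne i}\bar x_{j,t[X_j]},\qquad P_t=u_t\prod_{s\in J\setminus\{t\}}v_s.$$
Let $x$ be a globally consistent instance. In $F$, the vector $P(x)$ is a non-zero multiple of the vector $T$ given by
$$T(t)=u_t/v_t=\Big(\sum_i\bar x_{i,t[X_i]}^{-1}\Big)^{-1}.$$
Since $1+1=1$ in $F$, setting $a\le b$ when $a+b=b$ defines a partial order in which sums are least upper bounds. Inversion reverses this order on the non-zero elements. Hence $T(t)$ is the greatest lower bound of the values $\bar x_{i,t[X_i]}$.

By Lemma 1, write $\bar x=Aw$. Then $w(t)\le\bar x_{i,t[X_i]}$ for all $i$, so $w(t)\le T(t)\le\bar x_{i,t[X_i]}$. Summing over the tuples with $t[X_i]=r$ gives $\bar x_{i,r}\le(AT)_{i,r}\le\bar x_{i,r}$. Thus $AT=\bar x$, and $P(x)$ is a witness. ∎

### 4.2 Semirings without an Idempotent

A positive semiring with no non-zero idempotent need not have cancellative addition, let alone embed in the reals. However, finitely many of its elements can always be given real weights that respect their additive relations. This is the form of Tarski's theorem that we need.

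**Lemma 7.** *Suppose that $K$ has no non-zero idempotent, and let $c_1,\dots,c_s\in F$ be non-zero, with $s\geq1$. There are reals $\varphi_1,\dots,\varphi_s\ge0$, not all zero, such that for all $a,b\in\mathbb N^s$,*
$$\sum_ja_jc_j=\sum_jb_jc_j\quad\text{implies}\quad\sum_ja_j\varphi_j=\sum_jb_j\varphi_j.$$

*Proof.* The differences $a-b$ of the pairs that satisfy the premise form a subgroup $\Lambda$ of $\mathbb Z^s$. Suppose that no non-zero $\varphi\ge0$ is orthogonal to $\Lambda$. By Gordan's theorem of the alternative, the real span of $\Lambda$ contains a vector with all entries positive. By rational approximation and scaling, so does $\Lambda$.

Let $a-b$ be such a vector, where $(a,b)$ satisfies the premise. Put $u=\sum_jb_jc_j$ and $v=\sum_j(a_j-b_j)c_j$. Then $u+v=u$ and $v\ne0$. For an integer $n>\max_jb_j$, we have $nv=u+u'$ for some $u'\in F$. Hence $nv+v=nv$, and so $nv+nv=nv$. Thus $nv$ is a non-zero idempotent of $F$, which is a contradiction. ∎

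**Theorem 2.** *Let $K$ be a positive semiring with no non-zero idempotent, and let $\mathcal S$ be a frame. The following are equivalent.*

- *(a) $\mathcal S$ is flat.*
- *(b) Some single formula with coefficients in $\mathbb N$ is a join program for $\mathcal S$ over every positive semiring.*
- *(c) $\mathcal S$ has a join program over $K$.*
- *(d) There is a finite set of formulas over $K$ such that every globally consistent instance of $\mathcal S$ is witnessed by the value of at least one of them.*

*Proof.* Assume (a). Every $\ell_y$ with $y\in G$ is a variable, so $\Omega^J(\bar x)$ is a formula with coefficients in $\mathbb N$. Let $x$ be a globally consistent instance over any positive semiring, and write $\bar x=Aw$ in its semifield of fractions. The identity in Part 3 of Lemma 4 holds in $\mathbb N[w]$, and hence in every commutative semiring. Thus $T=\Omega^J(\bar x)$ satisfies (2). All entries of $\bar x$ are non-zero, so $T\neq0$ by positivity. By Lemma 1, $T$ is a witness. This proves (b).

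Clearly (b) implies (c), and (c) implies (d).

Assume (d), and discard the zero formula if it is present. For each remaining formula $P$, apply Lemma 7 to the images in $F$ of its non-zero coefficients. Replacing each coefficient by its weight gives a non-zero formula $P^\varphi$ with non-negative real coefficients.

Let $w\in\mathbb N^J$ have positive entries. Read in $K$, the vector $Aw$ is a globally consistent instance of $\mathcal S$. So, for some $P$, the vector $T=P(Aw)$ satisfies (2) in $F$. Each entry on either side of (2) is a combination of the coefficients of $P$ with multipliers in $\mathbb N$. By Lemma 7, the vector $P^\varphi(Aw)$ satisfies (2) in $\mathbb R$.

It follows that one of the formulas $P^\varphi$ satisfies (2) identically in $w$. Otherwise we could choose, for each formula, an entry of the difference between the two sides that is a non-zero polynomial in $w$. The product of these polynomials would be non-zero and would vanish at every positive integer vector, which is impossible.

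Suppose now that $\mathcal S$ is not flat, and take $y$ and $w$ from Lemma 2. All entries of $Aw$ are positive. Hence $\operatorname{tot}(w)>0$, and $T=P^\varphi(Aw)$ is non-negative and non-zero. Applying $\ell_y$ to (2) gives
$$0\le\operatorname{tot}(w)\,(y\cdot T)=\operatorname{tot}(T)\,(y\cdot w)<0.$$
This contradiction proves (a). ∎

*Example 2.* Cyclic schemas can have large flat frames. For $n\ge2$, let the attributes be the cells of an $n\times n$ grid, and let the hyperedges be its rows and columns. Let each $S_i$ consist of the binary tuples with exactly one $1$. Then $J$ is the set of permutation matrices, and $Aw$ lists the entries of the matrix $\sum_tw(t)\,t$, each twice. All line sums of this matrix are equal. By the Birkhoff–von Neumann Theorem and Lemma 2, the frame is flat. So one formula joins its consistent instances over all positive semirings.

### 4.3 Parity Frames and the Main Result

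It remains to find a frame that is not flat over each cyclic schema. We construct a family of them, which will also give the lower bounds of Section 5. For the triangle, the basic member consists of the margins of a $2\times2\times n$ table, whose cone is known to have exponentially many facets [EFRS06].

**The Construction.** Let $H$ be cyclic, take $W$ from (F3), and fix $B\in W$. We partition $W\setminus\{B\}$ into $k\ge2$ *blocks* $Y_1,\dots,Y_k$. In the first case of (F3), the blocks are the singletons. In the second, write the cycle as $B,B_1,\dots,B_p$, and take $Y_1=\{B_1\}$ and $Y_2=\{B_2,\dots,B_p\}$. In both cases the following hold.

- (i) No hyperedge that contains $B$ meets every block.
- (ii) For each $j$, some hyperedge contains $B$ and meets every block except $Y_j$.
- (iii) Some hyperedge meets every block.
- (iv) The set $W$ and each block induce connected subgraphs of the graph that links attributes lying in a common hyperedge.

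Let $h,n\geq1$. Identify a triple $(l,v,c)\in[h]\times[n]\times\{0,1\}^k$ with the tuple that gives the value $(l,v)$ to $B$, the value $(l,c_j)$ to every attribute in $Y_j$, and the value $0$ to every attribute outside $W$. Let $\mathcal S(h,n)$ be the frame formed by the projections of these tuples. By (iv), a tuple in its join has a single index $l$ throughout $W$ and a single bit on each block. Hence
$$J=[h]\times[n]\times\{0,1\}^k,\qquad N\le m2^khn.$$
Write $|c|$ for the number of ones in $c$, and call $c$ even or odd accordingly.

**Lemma 8.** *For $\mathcal S(h,n)$, the kernel of $A$ consists of the vectors $z(l,v,c)=(-1)^{|c|}z_{l,v}$ with $\sum_vz_{l,v}=0$ for every $l$. Consequently, a function $\theta$ on $J$ is additive if and only if, for every $l$, the sum $\sum_c(-1)^{|c|}\theta(l,v,c)$ does not depend on $v$.*

*Proof.* Let $Az=0$. The hyperedge in (ii) determines $l$, $v$, and every bit except $c_j$. So $z$ changes sign when $c_j$ is flipped, which gives the stated form. The hyperedge in (iii) determines $l$ and $c$, and by (i) it omits $B$. This gives $\sum_vz_{l,v}=0$.

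Conversely, let $z$ be as stated. A hyperedge that contains $B$ misses a block, so the terms of its marginals cancel in pairs. For any other hyperedge, the terms cancel on summing over $v$. Finally, the additive functions are the vectors orthogonal to the kernel. ∎

Fix two distinct even vectors $c^0,c^1\in\{0,1\}^k$.

**Lemma 9.** *We have $\beta(\mathcal S(1,n))\ge2^n-2$.*

*Proof.* We omit the index $l$. For a map $\gamma:[n]\to\{c^0,c^1\}$, let $y_\gamma$ be the indicator of its graph. By Lemma 8, $y_\gamma$ is additive, and every additive function supported in the graph is constant on it. By (P1), $y_\gamma$ spans an extreme ray. The support of a row of $A$ is the product of a subset of $[n]$ and a subset of $\{0,1\}^k$. The graph of a non-constant $\gamma$ is not such a product. ∎

We can now prove the main result.

**Theorem 3.** *Let $K$ be a positive semiring and let $H$ be a schema. The following are equivalent.*

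- *(a) $H$ is acyclic or $K$ has a non-zero idempotent.*
- *(b) Every frame over $H$ has a join program over $K$ that consists of one formula with coefficients in $\mathbb N$.*
- *(c) $H$ has a join over $K$.*

*Proof.* That (a) implies (b) follows from (F2) and Lemma 6, and (b) clearly implies (c). If (a) fails, then $\mathcal S(1,2)$ is not flat, by Lemma 9. By Theorem 2, it has no join program over $K$. ∎

The frame $\mathcal S(1,2)$ uses at most two values for each attribute. By Lemma 2, flatness passes from a frame to every frame contained in it. So, when (a) fails, there is no join program even for inputs whose supports consist of all binary tuples.

## 5 Joins with Subtraction

Suppose that addition in $K$ is cancellative, so that $K$ embeds in its ring of differences. A *join program with subtraction* is a program with integer coefficients, evaluated in this ring, whose output on every globally consistent instance exists, lies in $K^J$, and is a witness.

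For bags, this covers every finite decision tree that uses ring operations and tests for zero. To convert such a tree into a program, multiply the formula at each leaf by the squares of the polynomials found to be non-zero on the way to it. Then list the leaves, always taking the non-zero branch first.

### 5.1 Upper Bounds

**Theorem 4.** *Every frame $\mathcal S$ of size $N$ has a program with at most $N$ formulas and degree at most $2m(\beta(\mathcal S)+N)$ that is a join program with subtraction over $\mathbb N$ and over every positive semifield with cancellative addition. On globally consistent real instances, its output is equivalent to $\operatorname{Join}$.*

*Proof.* For a full face $D$, let $g_D$ be the product of the forms $\ell_y$ over those $y\in G$ that do not vanish identically on $D$. Put
$$\Gamma^j=\sum_{D\text{ a full face},\ d(D)=j}g_D\,\Omega^D.$$
The program is $\Gamma^N(\bar x),\Gamma^{N-1}(\bar x),\dots,\Gamma^1(\bar x)$. Its degree is at most $2m|G|\le2m(\beta(\mathcal S)+N)$.

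Let $K$ be a semifield as stated, and let $x$ be a globally consistent instance. Write $\bar x=Aw$ with $w\in K^J$. Let $D$ be the smallest face that contains the support of $w$; it is full. For $y\in G$, the value $\ell_y(\bar x)=y\cdot w$ lies in $K$. By positivity, it is zero exactly when $y$ vanishes on the support of $w$, that is, exactly when $y$ vanishes on $D$. By (P2), the element $g_{D'}(\bar x)$ of $K$ is therefore non-zero exactly when $D'\subseteq D$. It follows that
$$\Gamma^j(\bar x)=0\ \text{ for } j>d(D),\qquad \Gamma^{d(D)}(\bar x)=g_D(\bar x)\,\Omega^D(\bar x).$$

By (P2) and the minimality of $D$, no $y\in G(D)$ vanishes on the support of $w$. So each $\ell_y(\bar x)$ with $y\in G(D)$ is a non-zero element of $K$. By Lemma 4, $\Omega^D(\bar x)$ is a non-zero vector in $K^J$ that satisfies (2). Thus the output is a witness. Over the reals, it is equivalent to $\operatorname{Join}(x)$ by Part 2 of Lemma 4. For bags, apply the argument over $\mathbb Q^{\ge0}$ and note that the output has integer entries. ∎

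**Lemma 10.** *Every frame with $m$ relations and size $N$ satisfies $\beta(\mathcal S)\le|G|\le Nm^N$.*

*Proof.* Let $d=\dim\mathcal C$. Triangulate $\mathcal C$ into simplicial cones, each generated by $d$ columns of $A$. Every facet of $\mathcal C$ contains a facet of one of these cones, and each cone has $d\le N$ facets. So it suffices to show that there are at most $m^N$ cones.

Choose $N-d$ unit vectors of $\mathbb R^I$ that span a complement of the span of $\mathcal C$. For each cone, take the convex hull of the origin, its $d$ columns, and these unit vectors. This gives lattice simplices with disjoint interiors, each of volume at least $1/N!$. They all lie in the set
$$\Big\{x\ge0:\sum_{r\in S_i}x_{i,r}\le1\text{ for every } i\Big\},$$
whose volume is $1/\prod_i|S_i|!$. Their number is therefore at most $N!/\prod_i|S_i|!\le m^N$. ∎

### 5.2 Lower Bounds

Fix a frame and a join program with subtraction $P^1,\dots,P^q$ for it over $\mathbb N$. For a full face $D$, let $j(D)$ be the least $j$ such that $P^j(Aw)$ does not vanish identically for $w\in\mathbb R^D$. This index exists, since a bag $w$ with support $D$ gives a globally consistent instance $Aw$. Put $Q^D(w)=P^{j(D)}(Aw)$. This map is invariant under translation by the kernel of $A$.

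**Lemma 11.** *Let $D$ be a full face and let $Q=Q^D$.*

1. *The vector $T=Q(w)$ satisfies (2) for all $w\in\mathbb R^D$, and $\operatorname{tot}(Q(w))>0$ for some $w\in\mathbb R^D$.*
2. *For every full face $D'\subseteq D$, the map $Q$ takes $\mathbb R^{D'}$ into $\mathbb R^{D'}$.*

*Proof.* Let $w$ be a bag with support $D'$. All formulas before $P^{j(D)}$ vanish at $Aw$, so $Q(w)$ is either zero or the output of the program. In both cases it satisfies (2) and is supported in $D'$, by Lemma 1 and (P3). These are polynomial conditions on $w$, so they hold on all of $\mathbb R^{D'}$. For $D'=D$, some such bag has $Q(w)\ne0$. Then $Q(w)$ is a witness, so its total is positive. ∎

The next lemma applies Warren's divisibility argument [War03] to programs.

**Lemma 12.** *The program has degree at least $\beta(\mathcal S)/|J|$.*

*Proof.* Let $Q=Q^J$. Let $y\in G$ not be a row of $A$, and let $D$ be its zero set. By (P1), a row that vanishes on $D$ would be a multiple of $y$, which is excluded by the choice of $G$. So $D$ is a full face.

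Again by (P1), the orthogonal complement of $\mathbb R^D+\ker A$ is spanned by $y$. Thus $\mathbb R^D+\ker A$ is the hyperplane $y\cdot w=0$. By Part 2 of Lemma 11, the polynomial $Q_t$ vanishes on this hyperplane for every $t\notin D$, so it is divisible by $y\cdot w$. By Part 1,
$$\operatorname{tot}(w)\,(y\cdot Q(w))=\operatorname{tot}(Q(w))\,(y\cdot w),$$
and the right-hand side is a non-zero polynomial. Hence $Q_t\ne0$ for some $t\notin D$.

So each of $\beta(\mathcal S)$ pairwise non-proportional linear forms divides a non-zero entry of $Q$. There are $|J|$ entries, and the bound follows. ∎

The bound on the number of formulas iterates a familiar obstruction: barycentric coordinates cannot be smooth at a non-simple vertex of a polytope.

**Lemma 13.** *If the frame is $\mathcal S(h,4)$, then $q\ge h+1$.*

*Proof.* Let $M_0=\{1,2\}\times\{c^0,c^1\}$ and $M=M_0\cup\{(3,c^0),(4,c^1)\}$. For $0\le l\le h$, put $D_l=J\setminus([l]\times M)$.

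The set $M$ is a union of graphs of maps $[4]\to\{c^0,c^1\}$, and it remains one when any single element of $M_0$ is removed. By Lemma 8, the indicator of such a graph within any one index $l$ is additive. Summing these indicators shows that $D_l$ is a face. In the same way, $D_l\cup\{t\}$ is a face for every $l\geq1$ and $t\in\{l\}\times M_0$.

All these faces are full, because the support of every row meets $D_h$. Indeed, if the hyperedge of the row contains $B$, then the support is closed under flipping some bit, so it contains a triple with odd $c$. Otherwise the support is closed under changing $v$, and no $c$ occurs in $M$ with both $v=3$ and $v=4$.

Since $D_l\subseteq D_{l-1}$, we have $j(D_l)\ge j(D_{l-1})$. It suffices to show that this inequality is strict for $1\le l\le h$. Suppose that equality holds, and let $Q=Q^{D_l}=Q^{D_{l-1}}$. By Lemma 11, choose $w^0\in\mathbb R^{D_l}$ with $\operatorname{tot}(Q(w^0))>0$. The map
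$$f(w)=\frac{\operatorname{tot}(w)}{\operatorname{tot}(Q(w))}\,Q(w)$$
is smooth near $w^0$ in $\mathbb R^{D_{l-1}}$, and it satisfies $Af(w)=Aw$ there by (2). Let $L$ be its derivative at $w^0$. For $u\in\mathbb R^{D_{l-1}}$, we have $ALu=Au$. Moreover, $Lu=0$ whenever $Au=0$, since $f$ depends only on $Aw$.

By Part 2 of Lemma 11, the map $L$ preserves $\mathbb R^{D_l}$. It also preserves $\mathbb R^{D_l\cup\{t\}}$ for each $t\in\{l\}\times M_0$. Let $e_t$ be the unit vector of such a tuple $t$, and let $y\in E_+(J)$ have zero set $D_l$. From $ALe_t=Ae_t$ we get $y\cdot Le_t=y(t)$, and therefore $(Le_t)(t)=1$. By linearity, $Lu$ and $u$ agree outside $D_l$ whenever $u$ is supported in $D_l\cup(\{l\}\times M_0)$.

Now take the kernel vector $z$ of Lemma 8 with $z_{l,1}=1$, $z_{l,2}=-1$, and all other parameters zero. It is supported in $D_l\cup(\{l\}\times M_0)$, and it is non-zero on $\{l\}\times M_0$. Hence $Lz\neq0$. But $Az=0$ gives $Lz=0$, which is a contradiction. ∎

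**Theorem 5.** *Fix a schema $H$, and consider join programs with subtraction over $\mathbb N$ for the frames over $H$ of size at most $N$.*

1. *If $H$ is acyclic, then one formula of degree at most $N$ suffices for every frame.*
2. *If $H$ is cyclic, then the least number of formulas needed in the worst case is $\Theta(N)$, and the least degree needed in the worst case is $2^{\Theta(N)}$. The programs of Theorem 4 attain both bounds.*

*The implied constants depend only on $H$.*

*Proof.* Part 1 was noted in Section 2.2. The upper bounds in Part 2 follow from Theorem 4 and Lemma 10. The frame $\mathcal S(h,4)$ has size $O(h)$, and it needs at least $h+1$ formulas by Lemma 13. The frame $\mathcal S(1,n)$ has size $O(n)$, and it needs degree at least $(2^n-2)/(n2^k)$ by Lemmas 9 and 12. ∎

For bags on a cyclic schema, then, Theorem 2 rules out a join that has branching but no subtraction, and Theorem 5 rules out a join that has subtraction but no branching. By Theorem 4, the two together suffice.

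## 6 Concluding Remarks

We end with three questions.

- Theorem 2 reduces the existence of a join for given supports to flatness. What is the complexity of deciding whether a frame is flat? Is there a combinatorial description of the flat frames over the triangle?

- The operation $\operatorname{Join}$ and the maximum entropy witness agree on acyclic schemas, but they differ in Example 1. Is there a natural list of axioms, including rationality and Lemma 5, that singles out $\operatorname{Join}$?

- Theorem 5 concerns programs that branch only on tests for zero. With order comparisons, linear programming finds a witness for bags up to normalization in polynomial time on any fixed schema. Is there such an algorithm whose output has all the properties in Theorem 1 and Lemma 5?
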